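\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ve}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\wh}{\widehat}

\title{\bf Simultaneous Estimation of Many Proportions:\\ The Optimal Average Sample Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parameters of $k$ binomial or multinomial populations are to be estimated with prescribed precision and joint confidence $1-\delta$. The union bound leads to order $k\ln(k/\delta)$ observations. We show that it need only be taken over the populations that are actually present and could be mistaken for the one being sampled, plus one hypothetical population. This gives an explicit sample number $T$, which depends on the empirical distribution of the parameters and ranges from order $k\ln(1/\delta)$ to order $k\ln(k/\delta)$.

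For every small $\eta>0$ we construct a scheme with $O(\log^*(k/\delta))$ stages that guarantees the confidence level for all parameter values and takes at most $(1+\eta)T+Ck$ observations on average. No such guarantee is possible with fewer than $(1-\delta-\eta)T-Ck$ observations on average when the parameters are drawn independently from that empirical distribution. Up to a term $Ck\ln(2/\delta)$, the lower bound also holds under random relabelling, even for a scheme that is told the unordered list of parameters.

These bounds are uniform in $k$ and $\delta$. They assume that all category probabilities are at least some $a>0$. The error margins are reduced by $\eta$ in the upper bound and increased by $\eta$ in the lower bounds, and $C$ depends on $\eta$, $a$, the precision and the number of categories.
\end{abstract}

\section{Introduction}

Many experiments estimate a large number of proportions, such as the response rates of many treatments or the failure probabilities of many designs. All the estimates are required to meet a prescribed precision simultaneously, with probability at least $1-\delta$, whatever the parameters may be. The question is how few observations will do.

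Chen \cite{Chen} gave a general method for one parameter or a few. One maintains a sequence of confidence sets and stops when the current set is included in an acceptable region. This is his \emph{inclusion principle}. The level of the sets is then tuned by a search over the parameter space. The aim is guaranteed confidence together with an average sample number close to the one that knowledge of the parameter would allow. With $k$ populations, the method leaves two options. One may give each population the level $\delta/k$, which costs order $k\ln(k/\delta)$ observations. Or one may tune a common level, which requires a search whose dimension grows with $k$ and is governed by the least favourable configuration. Neither option tells us the least possible cost.

Several limiting or special cases are understood. For fixed $k$ and $\delta\to0$, the leading term is given by the theory of sequential design \cite{Chernoff,GK}. See \cite{DK} for problems with several correct answers and \cite{DBJZ} for fixed-width intervals. The dependence on $k$ through the union bound vanishes in that limit. For large $k$, the closest results concern populations that each have one of two \emph{known} distributions. If $m$ of them are exceptional, the factor $\ln k$ can be replaced by $\ln m$ \cite{FRPU}. Leading constants were found by Malloy and Nowak \cite{MN} for sparse recovery and by Gu, Li and Xu \cite{GLX} for counting noisy bits. For selecting the best population, adaptive sampling also removes $\ln k$ \cite{EMM}, and the cost of each instance under random relabelling is now known up to constant factors \cite{AKL,YZZ}; see also \cite{SJR}. At a fixed sample size, the multiplicity correction can be reduced under sparsity \cite{NC} or for selected parameters \cite{ZF}.

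In this paper we treat the estimation of \emph{all} the parameters, with no prior knowledge of the values that occur among them. Throughout, the number of categories and the precision are fixed. Our statements on sample numbers assume that the category probabilities are bounded away from zero, and they allow an arbitrarily small change of the margins. The results are as follows.

\begin{description}
\item[(I):] We define a sample number $T$ by an explicit formula, valid for every configuration of the parameters and for absolute, mixed and more general error criteria.

\item[(II):] We construct one scheme, based on the inclusion principle, that attains $T$ up to a factor $1+\eta$ and an additive term $Ck$, for all $k$ and $\delta$. The level assigned to a hypothesized value $q$ is about $\delta$ divided by the number of populations near $q$. These numbers are bounded beforehand with $O(k)$ observations.

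\item[(III):] We prove that $T$ cannot be improved on average over independent resampling of the parameters, apart from a factor $1-\delta-\eta$ and a term $Ck$. For fixed $\delta$ the same holds on average over relabellings, even if the unordered list of parameters is disclosed. Thus, to first order, the scheme is as efficient as if everything but the labels were known.

\item[(IV):] The scheme has $O(\log^*(k/\delta))$ stages. For identical populations and fixed $\delta$ it takes $O(k)$ observations. If $\delta\le1/2$ and some other parameter value needs a different answer, we show that this cost requires $\log^*k-O(1)$ stages.
\end{description}

Some ingredients are borrowed. Comparison with an observer who knows the empirical distribution of the parameters goes back to Robbins \cite{Robbins}. Spending part of $\delta$ on a nuisance quantity is the device of Berger and Boos \cite{BB}. Repeated elimination is used in \cite{EMM,MN}, and towers of sample sizes, with the resulting $\log^*$ bounds, are used in \cite{AAAK} for selection problems.

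Section 2 contains the general theory and Section 3 its consequences for binomial parameters. Section 4 concludes. All proofs are in the Appendices.

We use the following notation. $\Delta$ is the set of probability vectors with $d\ge2$ entries, and $\Delta_a$ consists of those with all entries at least $a$. Distances are in the maximum norm $\|\cdot\|$, and $B(\theta,r)$ is the closed ball in $\Delta$. The Kullback--Leibler divergence is $D(\theta\|q)=\sum_l\theta_l\ln(\theta_l/q_l)$. The $s$-fold iterate of $\exp$ is $\exp^{(s)}$, and $\log^*x$ is the number of times that $\ln$ must be applied to $x$ to obtain a number at most $1$.

\section{General Theory}

\subsection{Basic Structure}

Population $i\in\{1,\dots,k\}$ yields i.i.d.\ observations in $\{1,\dots,d\}$ with unknown law $p_i\in\Delta$. Observations from different populations are independent given the parameters. At each stage, a \emph{scheme} decides how many further observations to take from each population, using the earlier data and possibly randomization. It stops almost surely, having taken $N_i$ observations from population $i$ and $N=\sum_iN_i$ in total.

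The precision is specified by a family $\RR$ of closed subsets of $\Delta$, called \emph{regions}. The scheme reports, measurably, a region $R_i\in\RR$ for each population. An \emph{error} occurs if $p_i\notin R_i$ for some $i$. The scheme is \emph{$\delta$-valid}, where $0<\delta<1$, if the probability of an error is at most $\delta$ for every $(p_1,\dots,p_k)\in\Delta^k$.

We assume that there is $\ve_0>0$ with the following two properties.
\begin{itemize}
\item[(i)] Every ball of radius $2\ve_0$ is included in some region.
\item[(ii)] Every region is disjoint from some ball of radius $2\ve_0$.
\end{itemize}
Property (i) says that the problem can be solved, and (ii) that it is not vacuous. They imply $\ve_0<1/2$. Simultaneous intervals for multinomial proportions with a mixed error criterion correspond to the regions
\[
\{q:\ |t_l-q_l|\le\max(\ve_a,\ve_rq_l),\ l=1,\dots,d\},
\]
indexed by the estimate $t$. Estimating a continuous function $g$ corresponds to the regions $\{q:|g(q)-t|\le\ve\}$. Both families satisfy (i) and (ii) if the margins are positive and small and $g$ is not constant.

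Fix $a\in(0,1/d]$ and $\eta\in(0,\ve_0]$. The letter $C$ denotes finite constants that depend only on $d,\ve_0,a,\eta$ and may change from line to line. The shrunken and the enlarged version of a region are
\[
R^-=\{q:B(q,\eta)\subseteq R\},\qquad R^+=\{q:\dist(q,R)\le\eta\}.
\]

\subsection{Sample Number Determined by Competing Populations}

Let $G$ be a probability measure on $\Delta_a$. The main example is the empirical distribution of $p_1,\dots,p_k$. For $\theta\in\Delta_a$, a Borel set $A\subseteq\Delta$ and real $n>0$, put
\begin{equation}\label{psi}
\Psi(n;\theta,A)=k\int_{\Delta\setminus A}e^{-nD(\theta\|q)}\,G(dq)+\sup_{q\notin A}e^{-nD(\theta\|q)} .
\end{equation}
Suppose that we wish to report $A$ after $n$ observations that look like a sample from $\theta$. On the exponential scale, the first term is the expected number of populations outside $A$ that would produce such observations. The second term accounts for one more population, placed as unfavourably as possible. Define
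\[
n(\theta,A)=\inf\{n>0:\Psi(n;\theta,A)\le\delta\},\qquad
n^\pm(\theta)=\inf_{R\in\RR}n(\theta,R^\pm),\qquad
T^\pm=k\int n^\pm\,dG .
\]
By Lemma \ref{range} in Appendix A,
\[
C^{-1}k\ln(1/\delta)\le T^+\le T^-\le Ck\ln(2k/\delta).
\]
The usual union bound amounts to multiplying the second term of (\ref{psi}) by $k$ and dropping the first.

\subsection{A Sampling Scheme from the Inclusion Principle}

Let $\rho>0$ be the constant in Lemma \ref{cont}, which depends only on $d,a,\eta$. Partition $\Delta$ into $K\le C$ Borel \emph{cells} of diameter at most $\rho$. Define $n_{r+1}=\lceil e^{\rho^2n_r}\rceil$, where the integer $n_0\le C$ is so large that
\begin{equation}\label{grid}
n_{r+1}\ge2n_r,\qquad 32d\,4^re^{-\rho^2n_r}\le1,\qquad e^{\rho^2n_r/2}\ge2/\rho^2\qquad(r\ge0).
\end{equation}

\paragraph{First phase: counting.} For each cell $c$ we run the following screening. Different cells use separate observations and are screened in parallel. Initially all populations survive. At step $r=0,1,\dots$, bring the sample size of each survivor to $n_r$, and discard those whose empirical distribution is at distance more than $\rho$ from $c$. Let $Y_r$ be the number that remain. Stop if
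\[
Y_r=0\qquad\text{or}\qquad Y_r>x_r:=\frac{k\,2^{-r}}{n_{r+1}} .
\]
With $Y$ the final value of $Y_r$, put
\[
U_c=\min\bigl\{k,\ \max\{4Y,\ 16\ln(2K/\delta)\}\bigr\},\qquad U(q)=U_c\ \text{ for }q\in c .
\]
The screening stops when survivors are too numerous to be worth testing further. We shall see that in this case they are mostly close to $c$.

\paragraph{Second phase: estimation.} This phase uses new observations. Let $\wh p_i(n)$ be the empirical distribution of the first $n$ of them from population $i$. The controlling confidence sequence is $\CC(n,\wh p_i(n))$, where
\begin{equation}\label{cs}
\CC(n,\theta)=\Bigl\{q\in\Delta:\ nD(\theta\|q)<\ln\frac{2K\,U(q)}{\delta}+(d+1)\ln(n+1)\Bigr\}.
\end{equation}
Call $(n,\theta)$ \emph{terminal} if $\CC(n,\theta)$ is included in a region. Population $i$ is stopped at its first checkpoint $n$ for which $(n,\wh p_i(n))$ is terminal, and such a region is reported.

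To define the checkpoints, let $\tau(\theta)$ be the least positive integer such that $(n,\theta')$ is terminal for all $n\ge\tau(\theta)$ and all $\theta'\in B(\theta,2\rho)$. Let $n^\sharp=\max_\theta\tau(\theta)$. The checkpoints are $n_0,n_1,\dots$. In addition, one checkpoint is inserted at $\tau(\wh p_i(n_r))$ whenever this number lies strictly between $n_r$ and $n_{r+1}$. Checkpoints larger than $n^\sharp$ are replaced by $n^\sharp$. All populations are treated in parallel.

\begin{theorem}\label{upper}
For every $k\ge1$ and $\delta\in(0,1)$, this scheme has the following properties.

(I) It is $\delta$-valid.

(II) For all parameter values, it has at most $3\log^*(k/\delta)+C$ stages and $N\le Ck\ln(2k/\delta)$.

(III) Let $p_1,\dots,p_k$ be fixed or random points of $\Delta_a$, and let $G$ be the average of their laws. Then
\[
\E[N]\le(1+\eta)\,T^-+Ck .
\]
\end{theorem}

The proof is in Appendix B. The scheme does not depend on $G$. Statement (III) covers a fixed parameter vector, with $G$ its empirical distribution, and it also covers parameters drawn independently from any $G$ on $\Delta_a$.

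\subsection{Lower Bounds}

A lower bound has to involve some averaging, since a scheme may be designed to check one particular labelled vector. The first result averages over independent draws from $G$.

\begin{theorem}\label{iid}
Let $G$ be a probability measure on $\Delta_a$ and let $p_1,\dots,p_k$ be independent with law $G$. For all $k\ge1$ and $\delta\in(0,1)$, every $\delta$-valid scheme, even one that depends on $G$, satisfies
\[
\E[N]\ge(1-\delta-\eta)\,T^+-Ck .
\]
\end{theorem}

The second result keeps the parameter values fixed and averages only over their order.

\begin{theorem}\label{perm}
Let $p_1,\dots,p_k\in\Delta_a$ have empirical distribution $G$, and assign these values to the $k$ labels by a uniformly random permutation. Every scheme whose error probability in this experiment is at most $\delta$, even one that depends on the unordered list of values, satisfies
\[
\E[N]\ge(1-\delta-\eta)\,T^+-Ck\ln(2/\delta).
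\]
\end{theorem}

The proofs are in Appendices C and D. The factor $1-\delta$ appears because a scheme may use its error probability to stop without sampling. Corollary \ref{limit} shows that this factor is exact.

\subsection{Number of Stages}

If all the $p_i$ equal $\theta\in\Delta_a$, the integral in (\ref{psi}) vanishes for a region that includes $B(\theta,2\ve_0)$. Theorem \ref{upper} then gives $\E[N]\le Ck\ln(2/\delta)$. This cost needs both an unbounded number of stages and unequal sample sizes.

\begin{theorem}\label{stages}
Let $\delta\le1/2$ and $\theta\in\Delta_a$. Suppose that for some $q\in\Delta$ no region contains both $\theta$ and $q$. Consider a $\delta$-valid scheme at $p_1=\dots=p_k=\theta$.

(I) If the scheme never has more than $s$ stages, then
\[
k\le\exp^{(s)}\Bigl(16\bigl(1+\ln\tfrac1a\bigr)\max\{1,\E[N]/k\}\Bigr).
\]
In particular, $\E[N]=O(k)$ forces $s\ge\log^*k-O(1)$.

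(II) If the scheme always ends with $N_1=\dots=N_k$, then
\[
\Pr\Bigl\{N\le\frac{k\ln k}{2\ln(1/a)}\Bigr\}\le2\delta+k^{-1/4}.
\]
\end{theorem}

The proof is in Appendix E.

\section{Estimation of Binomial Parameters}

Let $d=2$ and identify $\Delta$ with $[0,1]$. For a margin of absolute error $\ve\in(0,1/2)$, the regions are $[t-\ve,t+\ve]\cap[0,1]$ with $t\in[0,1]$. The estimate is the centre $t$, which need not be the sample proportion. Conditions (i) and (ii) hold with $\ve_0=\min\{\ve/2,(1-2\ve)/8\}$.

\begin{corollary}\label{few}
Let all the parameters lie in $[a,1-a]$.

(I) If they lie in an interval of length $2\ve-4\eta$, the scheme of Theorem \ref{upper} has $\E[N]\le Ck\ln(2/\delta)$.

(II) Suppose that $k-m$ of them equal $\theta$ and $m$ equal $q$, where $1\le m<k$ and $|\theta-q|>2\ve+2\eta$. Put
\[
T_0=\frac{(k-m)\ln m}{D(\theta\|q)}+\frac{m\ln(k-m)}{D(q\|\theta)} .
\]
The scheme has $\E[N]\le(1+\eta)T_0+Ck\ln(2/\delta)$. On average over relabellings, every $\delta$-valid scheme has $\E[N]\ge(1-\delta-\eta)T_0-Ck\ln(2/\delta)$.
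\end{corollary}

Thus the leading term familiar from two known distributions is attained without knowing $\theta$, $q$ or $m$, or that only two values occur. It does not involve $\ve$.

Next let $G$ be fixed, with support $S\subseteq[a,1-a]$. With $\inf\emptyset=\infty$ and $1/\infty=0$, define
\[
\Gamma(G,\ve)=\int\Bigl[\ \sup_{t\in[0,1],\ |t-\theta|<\ve}\ \ \inf_{q\in S,\ |q-t|>\ve}D(\theta\|q)\Bigr]^{-1}G(d\theta).
\]
This is a finite, nonincreasing function of $\ve$.

\begin{corollary}\label{limit}
Fix $\delta\in(0,1)$. Let $V_k$ be the infimum of $\E[N]$ over all $\delta$-valid schemes when $p_1,\dots,p_k$ are independent with law $G$. If $\ve$ is a continuity point of $\Gamma(G,\cdot)$, and hence for all but countably many $\ve$,
\[
\lim_{k\to\infty}\frac{V_k}{k\ln k}=(1-\delta)\,\Gamma(G,\ve).
\]
\end{corollary}

Both corollaries are proved in Appendix F. Their upper bounds extend to the means of arbitrary variables in $[0,1]$, by rounding each observation at random to $0$ or $1$ as in \cite[Section 7.4]{Chen}.

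\section{Conclusion}

We have determined the leading term of the optimal average sample number for estimating many proportions simultaneously. It is attained by the inclusion principle once the confidence level is allowed to depend on the hypothesized value. The bounds allow a change of $\eta$ in the regions, and the constant $C$ is large and has not been optimized. We have not determined the optimal cost when the precision shrinks with $k$ or when the parameters approach the boundary of the simplex, although validity holds in those cases too.

\appendix

\section{Preliminary Results}

We regard each population as supplying an infinite i.i.d.\ sequence, of which the scheme reads an initial segment. Let $\wh p(n)$ be the empirical distribution of $n$ observations with law $p$, and let $\Lambda_n(q)$ be their likelihood under $q$. We use Pinsker's inequality $D(\theta\|q)\ge2\|\theta-q\|^2$ and the standard bounds \cite{Hoeffding,CT}
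\begin{equation}\label{tails}
\Pr\{\|\wh p(n)-p\|>\rho\}\le2de^{-2\rho^2n},\qquad
\Pr\{nD(\wh p(n)\|p)\ge x\}\le(n+1)^{d-1}e^{-x}.
\end{equation}
A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$, and at least $2\mu$ with probability at most $e^{-\mu/3}$. Since $\wh p(n)$ maximizes the likelihood,
\begin{equation}\label{lr}
\Lambda_n(q)\ge\Lambda_n(\theta)\,e^{-nD(\wh p(n)\|q)}\qquad(\theta,q\in\Delta).
\end{equation}
Throughout the Appendices, $\gamma=\eta/10\le1/20$.

\begin{lemma}\label{cont}
There is $\rho\in(0,\eta/4]$, depending only on $d,a,\eta$, such that the following hold whenever $\theta\in\Delta_a$, $q\in\Delta$ and $\|\theta-q\|\ge\eta/2$.

(a) If $\theta'\in B(\theta,3\rho)$, then $(1-\gamma)D(\theta\|q)\le D(\theta'\|q)\le(1+\gamma)D(\theta\|q)$.

(b) If $q'\in\Delta_a\cap B(q,3\rho)$, then $D(\theta\|q')\le(1+\gamma)D(\theta\|q)$.
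\end{lemma}

\begin{proof}
Take $3\rho<a$. In (a), both divergences are infinite if $q$ has a zero entry. Otherwise write $D(\theta\|q)=\sum_l\theta_l\ln(1/q_l)-h(\theta)$, where $h\le\ln d$ is the entropy. Since $|\theta_l'-\theta_l|\le\theta_l\|\theta'-\theta\|/a$,
\begin{equation}\label{mod}
|D(\theta'\|q)-D(\theta\|q)|\le\frac{\|\theta'-\theta\|}{a}\bigl(D(\theta\|q)+\ln d\bigr)+|h(\theta')-h(\theta)| .
\end{equation}
In (b), $q_l\le(1+3\rho/a)q'_l$, so $D(\theta\|q')\le D(\theta\|q)+3\rho/a$. Now $D(\theta\|q)\ge\eta^2/2$ and $h$ is uniformly continuous. Both statements follow for small $\rho$.
\end{proof}

If $\Psi(n;\theta,A)\le\delta<1$, then $\inf_{q\notin A}D(\theta\|q)>0$. Hence (\ref{mod}) also shows that $n(\cdot,A)$ and $n^\pm$ are upper semicontinuous on $\Delta_a$. In particular, $T^\pm$ are well defined.

\begin{lemma}\label{range}
For $\theta\in\Delta_a$,
\[
\frac{\ln(1/\delta)}{\ln(d/\ve_0)}\le n^+(\theta)\le n^-(\theta)\le n_{\max}:=\frac{\ln((k+1)/\delta)}{2\ve_0^2}.
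\]
\end{lemma}

\begin{proof}
The middle inequality holds because $\Psi$ decreases when $A$ grows. If $R\supseteq B(\theta,2\ve_0)$, then $R^-\supseteq B(\theta,\ve_0)$, so $\Psi(n;\theta,R^-)\le(k+1)e^{-2\ve_0^2n}$. This gives the last inequality.

Given any region $R$, choose $o$ with $\dist(o,R)>2\ve_0$, and put $q=(1-\ve_0)o+\ve_0(1/d,\dots,1/d)$. Then $q\notin R^+$ and $D(\theta\|q)\le\ln(d/\ve_0)$. This gives the first inequality.
\end{proof}

\section{Proof of Theorem \ref{upper}}

For a cell $c$, let $c^+=\{q:\dist(q,c)\le2\rho\}$. Let $m_c$ and $m_c^+$ be the numbers of parameters in $c$ and in $c^+$.

\begin{lemma}\label{count}
For all fixed parameters, the screening for $c$ takes at most $(n_0+2)k$ observations, and
\[
\Pr\{U_c<m_c\}\le\frac{\delta}{2K},\qquad \E[U_c]\le8m_c^++8+16\ln(2K/\delta).
\]
\end{lemma}

\begin{proof}
Step $0$ takes $n_0k$ observations. Step $r+1$, if performed, takes at most $x_rn_{r+1}=k2^{-r}$.

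By (\ref{grid}), (\ref{tails}) and $n_{r+1}\le2e^{\rho^2n_r}$, an empirical distribution at step $r$ is more than $\rho$ from its parameter with probability at most
\[
\alpha_r:=2de^{-2\rho^2n_r}\le\frac{4^{-r}}{8n_{r+1}} .
\]
Since $\sum_r\alpha_r\le1/2$, each population in $c$ would pass all the steps with probability at least $1/2$, independently of the others. So, whenever the screening stops, $Y$ is at least a variable that stochastically dominates a binomial variable with parameters $m_c$ and $1/2$. The event $U_c<m_c$ requires $m_c>16\ln(2K/\delta)$ and $Y<m_c/4$. Its probability is therefore at most $\delta/(2K)$.

Let $F_r$ be the number of populations outside $c^+$ that would pass steps $0,\dots,r$. It is a sum of independent indicators with mean $\mu_r\le k\alpha_r\le2^{-r}x_r/8$. Hence
\[
\E[F_r;\,F_r>x_r/2]\le\E[F_re^{F_r-x_r/2}]\le e\mu_r\,e^{(e-1)\mu_r-x_r/2}\le\frac{e\,2^{-r}}{8}\,x_re^{-x_r/4}\le2^{-r-1}.
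\]
Suppose that the screening stops at step $r$ with $Y>2m_c^+$. Then $Y>x_r$ and $F_r\ge Y-m_c^+>Y/2$. Thus, in all cases,
\[
Y\le2m_c^++2\sum_rF_r\mathbf 1\{F_r>x_r/2\}.
\]
It follows that $\E[Y]\le2m_c^++2$, which gives the last bound.
\end{proof}

\subsection{Proof of Statement (I)}

Condition on the first phase. By (\ref{tails}) and (\ref{cs}), the probability that $p_i\notin\CC(n,\wh p_i(n))$ for some $n\ge1$ is at most
\[
\frac{\delta}{2K\,U(p_i)}\sum_{n\ge1}(n+1)^{-2}\le\frac{\delta}{2K\,U(p_i)} .
\]
If $U_c\ge m_c$ for all cells, these bounds add up to at most $\delta/2$. By Lemma \ref{count}, this condition fails with probability at most $\delta/2$. Each reported region includes the current confidence set, so the scheme is $\delta$-valid.

\subsection{Proof of Statement (II)}

Since $U\le k$, Pinsker's inequality gives $\CC(n,\theta)\subseteq B(\theta,2\ve_0)$ for all $\theta$ once $n\ge C\ln(2k/\delta)$. Hence $n^\sharp\le C\ln(2k/\delta)$. With Lemma \ref{count}, this proves the bound on $N$.

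By (\ref{grid}), the numbers $y_r=\rho^2n_r/2$ satisfy $y_{r+1}\ge e^{y_r}$. So $n_r$ exceeds any $x\ge1$ after at most $\log^*x+C$ steps. Each screening has stopped by the time $n_{r+1}>k$, because then $x_r<1$. The second phase has at most two stages for each $r$, and it has ended once $n_r\ge n^\sharp$. This proves the bound on the number of stages.

\subsection{Proof of Statement (III)}

Put $g_c=kG(c^+)=\E[m_c^+]$ and
\[
\xi=\ln\Bigl(1+\sum_c\frac{U_c}{1+g_c}\Bigr).
\]
Lemma \ref{count} and Jensen's inequality give
\begin{equation}\label{xi}
\E[\xi]\le C+\ln\bigl(1+\ln(1/\delta)\bigr).
\end{equation}

Consider a population with parameter $\theta\in\Delta_a$. Choose a region $R$ and a number $n^*\le n^-(\theta)+1$ with $\Psi(n^*;\theta,R^-)\le\delta$. Since $\delta<1$, we have $\theta\in R^-$.

Let $q\notin R$, let $c$ be its cell, and write $D=D(\theta\|q)$. Then $\|q-\theta\|>\eta$, so $D\ge2\eta^2$. Every point of $c^+$ is within $3\rho\le\eta$ of $q$, so $c^+$ is disjoint from $R^-$. By Lemma \ref{cont}(b), the two terms of $\Psi$ give
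\[
g_c\,e^{-(1+\gamma)n^*D}\le\delta,\qquad e^{-n^*D}\le\delta .
\]
Consequently
\[
\ln\frac{2K\,U(q)}{\delta}\le(1+\gamma)n^*D+\xi+\ln(4K).
\]
For $\theta'\in B(\theta,3\rho)$, Lemma \ref{cont}(a) gives $D(\theta'\|q)\ge(1-\gamma)D$. Also $(d+1)\ln(n+1)\le2\eta^2\gamma n+C\le\gamma nD+C$. Therefore $q\notin\CC(n,\theta')$ as soon as
\[
n\ge\bar n:=\Bigl\lceil\frac{1+\gamma}{1-2\gamma}\,n^*+C(1+\xi)\Bigr\rceil .
\]
The number $\bar n$ does not depend on $q$. Hence $\CC(n,\theta')\subseteq R$ for all such $n$ and $\theta'$, and $\tau\le\bar n$ on $B(\theta,\rho)$.

Let $J$ be the last $n$ with $\|\wh p(n)-\theta\|>\rho$, or $0$ if there is none. Let $\widetilde n$ be the first of $n_0,n_1,\dots$ that exceeds $J$. Suppose that the population is not stopped at some $n_r\ge\widetilde n$. Then $n_r<\tau(\wh p(n_r))\le\bar n$, and the next checkpoint is $\min\{\tau(\wh p(n_r)),n_{r+1}\}\le\bar n$. If this checkpoint equals $\tau(\wh p(n_r))$, the population stops there, because its empirical distribution has moved by at most $2\rho$. Otherwise we repeat the argument at $n_{r+1}$. So the population receives at most $\max\{\widetilde n,\bar n\}$ observations in the second phase. By (\ref{tails}),
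\[
\E[\widetilde n]\le n_0+\sum_rn_{r+1}\Pr\{J\ge n_r\}\le n_0+C\sum_re^{-\rho^2n_r}\le C .
\]

Summing over populations and using Lemma \ref{count} and (\ref{xi}), we obtain
\[
\E[N]\le(1+4\gamma)T^-+Ck+Ck\ln\bigl(1+\ln(1/\delta)\bigr).
\]
By Lemma \ref{range}, the last term is at most $\gamma T^-+Ck$. This proves (III).

\section{Proof of Theorem \ref{iid}}

Write $T=T^+$ and assume $1-\delta-\eta>0$. Choose constants $\beta,\lambda>0$ with
\[
6\beta\le\gamma,\qquad\beta\ln(d/\ve_0)\le2\ve_0^2\gamma^2,\qquad\lambda\le\eta,\qquad-\ln(1-\lambda)\le2\gamma\eta^2 .
\]
By (\ref{tails}), there is $n'\le C$ such that $\|\wh p(n)-p\|\le\rho$ for all $n\ge n'$ with probability at least $1-\beta$. We may assume that $N_i\ge n'$ for all $i$, since taking and ignoring extra observations costs at most $Ck$. In this proof, $\wh p_i(n)$ and $\Lambda_{i,n}$ refer to the first $n$ observations of population $i$.

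\subsection{Posterior Error Probabilities}

Let $\nu$ be the uniform distribution on $\Delta$, and let
\[
\widetilde G=(1-\beta/k)\,G+(\beta/k)\,\nu .
\]
Suppose first that the parameters are independent with law $\widetilde G$. The likelihood of everything observed is $\prod_i\Lambda_{i,N_i}(p_i)$, times a factor free of the parameters. So the parameters remain independent given the data. The posterior probability that $p_i\notin R_i$ is
\[
\pi_i=\frac{\int_{\Delta\setminus R_i}\Lambda_{i,N_i}\,d\widetilde G}{\int\Lambda_{i,N_i}\,d\widetilde G}.
\]
Put $\Pi=\sum_i\pi_i$. The posterior probability of no error is at most $e^{-\Pi}$. On $\{\Pi\ge\delta/\beta\}$, it is therefore at most $(e^{\Pi}-1)^{-1}\le\beta/\delta$ times the posterior probability of an error. By validity, $\Pr\{\text{no error},\ \Pi\ge\delta/\beta\}\le\beta$. Hence the event
\[
\mathcal A=\{\text{no error},\ \Pi<\delta/\beta\}
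\]
has probability at least $1-\delta-\beta$.

From now on the parameters are independent with law $G$, and the $\pi_i$ are the same functions of the data. Since $\widetilde G^{\otimes k}\ge(1-\beta)G^{\otimes k}$,
\begin{equation}\label{A}
\Pr(\mathcal A^c)\le\frac{\delta+\beta}{1-\beta}\le\delta+4\beta .
\end{equation}

\subsection{The Effect of Stopping a Population Early}

Call population $i$ \emph{regular} if $\|\wh p_i(n)-p_i\|\le\rho$ for all $n\ge n'$, and
\[
\int\Lambda_{i,n}\,d\widetilde G\le\beta^{-1}\Lambda_{i,n}(p_i)\qquad\text{for all }n.
\]
Given $p_i$, the ratio $\int\Lambda_{i,n}\,d\widetilde G/\Lambda_{i,n}(p_i)$ is a nonnegative martingale that starts at $1$. By the maximal inequality, the population is regular with conditional probability at least $1-2\beta$.

Suppose that population $i$ is regular and $p_i\in R_i$. Write $n=N_i$ and $\theta=p_i$. For $q\notin R_i^+$ we have $\|q-\theta\|>\eta$, so $D(\theta\|q)\ge2\eta^2$. By (\ref{lr}) and Lemma \ref{cont}(a),
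\[
\Lambda_{i,n}(q)\ge\Lambda_{i,n}(\theta)\,e^{-(1+\gamma)nD(\theta\|q)} .
\]
The set $(1-\lambda)q+\lambda\Delta$ is disjoint from $R_i$ and has $\nu$-measure $\lambda^{d-1}$. On this set the likelihood is at least
\[
(1-\lambda)^n\Lambda_{i,n}(q)\ge e^{-\gamma nD(\theta\|q)}\Lambda_{i,n}(q).
\]
The two components of $\widetilde G$ thus supply the two terms of (\ref{psi}):
\[
\pi_i\ge\frac{\beta^2\lambda^{d-1}}{k}\,\Psi\bigl((1+2\gamma)N_i;\,\theta,R_i^+\bigr).
\]
Put $Z_i=\max\{0,\ n^+(p_i)-(1+2\gamma)N_i\}$. The function $\Psi(\cdot\,;\theta,R_i^+)$ exceeds $\delta$ at all arguments below $n^+(\theta)$, and each exponential in it decays at rate at least $2\eta^2$. So if $Z_i>0$, then
\[
\Psi\bigl((1+2\gamma)N_i;\theta,R_i^+\bigr)\ge\delta e^{2\eta^2Z_i}\ge2\eta^2\delta Z_i .
\]
In all cases, therefore, $Z_i\le Ck\pi_i/\delta$.

On $\mathcal A$, the sum of $Z_i$ over the regular populations is at most $Ck$. Hence
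\begin{equation}\label{NW}
(1+2\gamma)N\ge W\mathbf 1_{\mathcal A}-Ck,\qquad W=\sum_in^+(p_i)\,\mathbf 1\{i\text{ is regular}\}.
\end{equation}

\subsection{Taking Expectations}

The terms of $W$ are independent and lie in $[0,n_{\max}]$. So $(1-2\beta)T\le\E[W]\le T$ and $\operatorname{Var}(W)\le n_{\max}T$. By (\ref{A}) and the Cauchy--Schwarz inequality,
\begin{align*}
\E[W\mathbf 1_{\mathcal A}]&\ge\Pr(\mathcal A)\,\E[W]-\sqrt{(\delta+4\beta)\,n_{\max}T}\\
&\ge(1-\delta-6\beta)T-\gamma T-\frac{(\delta+4\beta)\,n_{\max}}{4\gamma}.
\end{align*}
We have $\delta n_{\max}\le Ck$. Lemma \ref{range} gives $n_{\max}\le\bigl(k+T\ln(d/\ve_0)\bigr)/(2\ve_0^2)$, so $\beta n_{\max}/\gamma\le\gamma T+Ck$. Therefore
\[
\E[W\mathbf 1_{\mathcal A}]\ge(1-\delta-3\gamma)T-Ck .
\]
With (\ref{NW}), this gives $\E[N]\ge(1-\delta-5\gamma)T-Ck$ and proves the theorem.

\section{Proof of Theorem \ref{perm}}

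In this proof, $i$ and $j$ index the populations, whose labels are random. The quantities $N_i$ and $R_i$ are the sample size and the report at the label of population $i$. We write $P_i^L$ for the law of $L$ observations from population $i$.

The first lemma shows that a scheme must search almost all populations of one kind if a few of another kind can hide among them.

\begin{lemma}\label{hide}
Let $F$ and $H$ be disjoint nonempty sets of populations, and let $\beta,w\in(0,1)$. Suppose that a probability measure $Q$ satisfies $P_i^L\ge(1-\beta)Q$ for $i\in F$ and $P_j^L\ge wQ$ for $j\in H$. Let $Z$ be the number of $i\in F$ such that $N_i\le L$ and $R_i$ contains no $p_j$ with $j\in H$. Then
\[
\Pr\{\text{no error},\ Z\ge3\beta|F|\}\le e^{-\beta|F|/3}+e^{-w|H|/8}+2^{-\beta\min\{|F|,\,w|H|/2\}} .
\]
\end{lemma}

\begin{proof}
Generate the data as follows. Independently, mark each member of $F$ with probability $1-\beta$ and each member of $H$ with probability $w$. Draw the first $L$ observations of a marked population from $Q$. Draw those of an unmarked member of $F\cup H$ from the residual law that restores $P_i^L$. All other observations are drawn as usual.

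Except with probability $e^{-\beta|F|/3}+e^{-w|H|/8}$, fewer than $2\beta|F|$ members of $F$ are unmarked and at least $w|H|/2$ members of $H$ are marked. Condition on marks with these properties. Condition also on
\begin{itemize}
\item the set $V$ of labels occupied by marked populations,
\item the first $L$ observations at each label in $V$,
\item the labels and all observations of the unmarked populations, and
\item the randomization of the scheme.
\end{itemize}
The bijection between $V$ and the marked populations is still uniform.

\emph{Open} a label in $V$ when the scheme first asks for more than $L$ observations from it. That is, disclose its population and all its observations. Ties are broken by label. When the scheme stops, open the remaining labels in $V$, leaving to the end those whose reports contain no $p_j$ with $j\in H$. Each label to be opened is determined by information already disclosed. So the marked populations appear in uniformly random order.

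If there is no error and $Z\ge3\beta|F|$, then at least $\beta|F|$ labels are left to the end, and none of them belongs to $H$. Let $h\ge w|H|/2$ be the number of marked members of $H$. The last $\lceil\beta|F|\rceil$ populations in the random order all belong to $F$ with probability at most
\[
(1+h/|F|)^{-\beta|F|}\le2^{-\beta\min\{|F|,h\}} .\qedhere
\]
\end{proof}

We use the cells of Section 2.3, and $m_c$ is the number of parameters in $c$. Call a pair of cells $(b,c)$ \emph{separated} if both contain parameters and $\dist(b,c)\ge\eta/2$. For such a pair, put
\[
D_{bc}=\max_{p_i\in b,\ p_j\in c}D(p_i\|p_j)\ge\frac{\eta^2}{2},\qquad
L_{bc}=\Bigl\lfloor\frac{(1-2\gamma)\ln m_c}{D_{bc}}\Bigr\rfloor .
\]
With $\max\emptyset=0$, define
\[
\ell_b=\min_{R\in\RR,\ R\cap b\ne\emptyset}\ \max\{L_{bc}:\ (b,c)\text{ separated},\ c\cap R=\emptyset\}.
\]

\begin{lemma}\label{cells}
$\sum_bm_b\ell_b\ge(1-4\gamma)T^+-Ck\ln(2/\delta)$.
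\end{lemma}

\begin{proof}
Let $p_i\in b$, and let $R$ attain $\ell_b$. Every point outside $R^+$ is at distance at least $\eta-\rho$ from $p_i$. So the divergence from $p_i$ to it is at least $\eta^2$.

If $p_j\notin R^+$ lies in the cell $c$, then $c\cap R=\emptyset$ and $\dist(b,c)\ge\eta-2\rho\ge\eta/2$. Hence $L_{bc}\le\ell_b$. By Lemma \ref{cont},
\[
\ln m_c\le\frac{(\ell_b+1)D_{bc}}{1-2\gamma}\le u\,D(p_i\|p_j),\qquad\text{where }u=\frac{(1+\gamma)^2(\ell_b+1)}{1-2\gamma}.
\]
For $x>0$, each cell therefore contributes at most $e^{-\eta^2x}$ to $\Psi(u+x;p_i,R^+)$. So does the supremum term. It follows that
\[
n^+(p_i)\le u+\eta^{-2}\ln\bigl((K+1)/\delta\bigr).
\]
Sum over $i$ and use $(1-2\gamma)/(1+\gamma)^2\ge1-4\gamma$.
\end{proof}

Now put $\beta=\gamma/(4K^2)$.

\begin{lemma}\label{pairs}
There is $L_0\le C$ with the following property. Let $(b,c)$ be separated, with $m_b\ge\sqrt k$ and $L_{bc}\ge L_0$. The probability that there is no error, and that more than $4\beta m_b$ populations in $b$ have $N_i\le L_{bc}$ and $R_i\cap c=\emptyset$, is at most $\beta$.
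\end{lemma}

\begin{proof}
Write $L=L_{bc}$. Divide the populations in $b$ into $M\le CL^d$ groups of diameter at most $a\beta/(2L)$. The groups of size less than $\beta m_b/M$ contain at most $\beta m_b$ populations in total.

Let $F$ be any other group, and let $\theta$ be the parameter of one of its members. Let $Q$ be the law of $L$ observations from $\theta$, conditioned on $\|\wh p(L)-\theta\|\le\rho$. For large $L_0$, the conditioning event has probability at least $1-\beta/2$.

For $i\in F$, every entry of $p_i$ is at least $1-\beta/(2L)$ times the corresponding entry of $\theta$. Hence $P_i^L\ge(1-\beta/2)^2Q\ge(1-\beta)Q$. For $p_j\in c$, (\ref{lr}) and Lemma \ref{cont}(a) give
\[
P_j^L\ge\tfrac12\,e^{-(1+\gamma)LD_{bc}}\,Q\ge wQ,\qquad w=\tfrac12\,m_c^{\gamma-1}.
\]

Apply Lemma \ref{hide} with $H$ the set of populations in $c$. Since $k\ge m_c\ge e^{\eta^2L/2}$, we have
\[
|F|\ge\frac{\beta e^{\eta^2L/4}}{CL^d},\qquad w|H|\ge\tfrac12\,e^{\gamma\eta^2L/2}.
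\]
The bound of Lemma \ref{hide}, summed over at most $CL^d$ groups, is therefore at most $\beta$ for all $L\ge L_0$, provided that $L_0$ is large enough. Outside these events, fewer than $3\beta m_b$ populations in the large groups have the stated property.
\end{proof}

To finish the proof of the theorem, assume $1-\delta-\eta>0$. With probability at least $1-\delta-K^2\beta$, there is no error and none of the events of Lemma \ref{pairs} occurs. Suppose that this is so, and let $b$ be a cell with $m_b\ge\sqrt k$ and $\ell_b\ge L_0$.

For each population $i$ in $b$, the report $R_i$ meets $b$. So there is a cell $c$ with $(b,c)$ separated, $c\cap R_i=\emptyset$ and $L_{bc}\ge\ell_b$. Hence all but at most $4K\beta m_b\le\gamma m_b$ populations in $b$ have $N_i>\ell_b$.

The other cells contribute at most $CK\sqrt k\ln k+L_0k\le Ck$ to $\sum_bm_b\ell_b$. Therefore
\[
\E[N]\ge(1-\delta-\gamma)(1-\gamma)\sum_bm_b\ell_b-Ck .
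\]
Lemma \ref{cells} now gives $\E[N]\ge(1-\delta-6\gamma)T^+-Ck\ln(2/\delta)$, as required.

\section{Proof of Theorem \ref{stages}}

Let $P_0$ be the law of the experiment when all parameters equal $\theta$. Let $P_i$ be its law when $p_i$ alone is changed to $q$. On a history containing at most $t$ observations from population $i$, we have $dP_i/dP_0\le a^{-t}$.

\subsection{Proof of Statement (I)}

Put $b=\max\{1,\E[N]/k\}$, $t_0=0$ and $t_{r+1}=2^{r+3}b\,a^{-t_r}$. Let $N_i^{(r)}$ be the number of observations from population $i$ after $r$ stages. The number $N_i^{(r+1)}$ is determined by the first $r$ stages and the randomization. By a change of measure and Markov's inequality,
\[
\frac1k\sum_iP_i\{N_i^{(r)}\le t_r,\ N_i^{(r+1)}>t_{r+1}\}\le\frac{a^{-t_r}b}{t_{r+1}}=2^{-r-3}.
\]
Summing over $r$ gives $k^{-1}\sum_iP_i\{N_i>t_s\}\le1/4$.

Let $A_i$ be the event that $q\in R_i$ and $\theta\in R_j$ for all $j\ne i$. No region contains both $\theta$ and $q$. So the $A_i$ are disjoint, and each is an error under $P_0$. Also $P_i(A_i)\ge1-\delta\ge1/2$. Hence
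\[
\frac14\le\frac1k\sum_iP_i\bigl(A_i\cap\{N_i\le t_s\}\bigr)\le\frac{a^{-t_s}}{k}\sum_iP_0(A_i)\le\frac{a^{-t_s}}{2k}.
\]

Put $\kappa=1+\ln(1/a)$. The last inequality gives $k\le2a^{-t_s}\le e^{\kappa t_s}$. For $r\ge1$ we have $t_r\ge2^{r+2}b$, so $t_{r+1}\le2t_ra^{-t_r}\le e^{\kappa t_r}$. Define $\sigma_1=2\kappa t_1=16\kappa b$ and $\sigma_{r+1}=e^{\sigma_r}$. Since $e^{\sigma_r/2}\ge2\kappa$, induction gives $2\kappa t_r\le\sigma_r$. Thus $k\le e^{\sigma_s}=\exp^{(s)}(16\kappa b)$.

\subsection{Proof of Statement (II)}

Let $n=\lfloor\ln k/(2\ln(1/a))\rfloor$. Consider the first $n$ observations of all the populations. The $\chi^2$-divergence of $k^{-1}\sum_iP_i$ from $P_0$ on these observations is
\[
\frac1k\Bigl[\Bigl(\sum_lq_l^2/\theta_l\Bigr)^n-1\Bigr]\le\frac{a^{-n}}{k}\le k^{-1/2}.
\]
So their total variation distance is at most $k^{-1/4}$.

Let $A$ be the event that $N\le kn$ and all reports contain $\theta$. Because the sample sizes are equal, $A$ depends only on these observations and the randomization. It is an error under every $P_i$. Hence $P_0(A)\le\delta+k^{-1/4}$, and $P_0\{N\le kn\}\le2\delta+k^{-1/4}$. Since $N/k$ is an integer, this is the assertion.

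\section{Proofs of Corollaries \ref{few} and \ref{limit}}

For Corollary \ref{few}(I), centre $R$ at the midpoint of the interval. Then $R^-$ contains all the parameters, and each is at distance at least $\eta$ from the complement of $R^-$. So $n^-(p_i)\le\ln(1/\delta)/(2\eta^2)$, and Theorem \ref{upper} applies.

For Corollary \ref{few}(II), no enlarged region contains both $\theta$ and $q$. Hence $n^+(\theta)\ge\ln m/D(\theta\|q)$. The region centred at $\theta$ gives $n^-(\theta)\le\ln m/D(\theta\|q)+C\ln(2/\delta)$. The same bounds hold at $q$ with the roles exchanged. Now apply Theorems \ref{upper} and \ref{perm}.

For Corollary \ref{limit}, let $T_k(\ve)$ be defined like $T^\pm$, using the regions of margin $\ve$ themselves. Then $T^-\le T_k(\ve-\eta)$ and $T^+=T_k(\ve+\eta)$.

Let $I=[t-\ve,t+\ve]$ and $|t-\theta|<\ve$. The supremum term of (\ref{psi}) falls below $\delta/2$ for some $n$ that does not depend on $k$. Every neighbourhood of a point of $S\setminus I$ has positive $G$-measure outside $I$. It follows that
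\[
\frac{n(\theta,I)}{\ln k}\ \longrightarrow\ \Bigl[\inf_{q\in S\setminus I}D(\theta\|q)\Bigr]^{-1}.
\]
Lemma \ref{range} bounds the infimum over regions of these ratios uniformly. So Fatou's lemma, applied from above, gives
\[
\limsup_{k\to\infty}\frac{T_k(\ve)}{k\ln k}\le\Gamma(G,\ve).
\]

For $\ve'>\ve$, there is a finite set of intervals of half-width $\ve'$, with centres in $[0,1]$, such that every region of margin $\ve$ lies in the interior of one of them. Take the minimum over those that contain $\theta$ in their interior, and apply Fatou's lemma. This gives
\[
\liminf_{k\to\infty}\frac{T_k(\ve)}{k\ln k}\ge\Gamma(G,\ve').
\]
By Theorem \ref{iid}, $\liminf V_k/(k\ln k)\ge(1-\delta-\eta)\,\Gamma(G,\ve+2\eta)$ for small $\eta$.

For the reverse inequality, take $0<\delta'<\delta$. With probability $\delta-\delta'$, report arbitrary regions without sampling. Otherwise run the scheme of Theorem \ref{upper} at level $\delta'$. The resulting scheme is $\delta$-valid, so
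\[
\limsup_{k\to\infty}\frac{V_k}{k\ln k}\le(1-\delta+\delta')(1+\eta)\,\Gamma(G,\ve-\eta).
\]
Letting $\eta$ and $\delta'$ tend to $0$ completes the proof.

\end{document}
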